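\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\reset}{\mathsf{reset}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator*{\avg}{avg}

\title{Internalizing a Designer's Reward Exactly:\\ No Computable Bound on Memory}
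\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reward hypothesis has been formalized for \emph{subjective} goals, whose reward an agent computes from its own experience, and for \emph{objective} goals, whose reward comes from a designer who sees more. We ask how much memory it takes to turn the second kind into the first. The designer holds a discounted Markov reward on the hidden state of a finite POMDP. We seek a deterministic finite-state reward on the agent's observations and actions that preserves every strict comparison between the designer's policy values. We prove that it is undecidable whether one exists, and that when one does, the number of states it needs has no computable bound. Both results hold for each rational discount in $(0,1)$, with 24 hidden states and nearly uniform transition probabilities. The action and observation sets grow with the instance.
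\end{abstract}

\section{Introduction}

The \emph{reward hypothesis} holds that goals can be understood as maximizing the expected sum of a ``received scalar signal'' \citep{sutton2004}. \citet{bowling2023} point out that a signal can be received in two ways. The agent may compute it from its own observations and actions, and then the goal is \emph{subjective}. Or a designer may supply it from observations that the agent lacks, and then the goal is \emph{objective}. Their Markov Reward Theorem covers both cases: a preference over distributions of histories satisfies five axioms exactly when it is expressed by a Markov reward with a transition-dependent discount.

In the objective case, that reward is a function of what the \emph{designer} sees. It would be better to have a reward that the agent can compute, since the designer could then leave. With unlimited memory this is easy: the agent pays itself the posterior mean of the designer's reward. But the reason \citeauthor{bowling2023} add a fifth axiom to the classical four is to obtain a reward that a bounded agent can compute. So we ask whether their result on objective goals can be improved to give a subjective reward with bounded memory.

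The closest answer we know is due to \citet{malegaonkar2026}. They give a partially observable Markov decision process (POMDP) with three states in which no finite reward machine over observations reproduces the expected return of every policy. For a horizon $H$, their example needs at least $H-1$ machine states. This leaves three questions. Does the obstruction persist if we only want the ordering of policies, and may choose the discount freely? Can we recognize the goals for which finite memory suffices? And when it does suffice, how much is needed?

We answer all three. From a counter program we build a discounted objective goal with 24 hidden states. If the program halts, a finite-state subjective reward reproduces the value of every policy. If the program runs for $T$ steps, every deterministic finite-state subjective reward that preserves the strict comparisons between policy values has at least $T^{1/7}/|\Ocal|$ states, where the number of observations $|\Ocal|$ is quadratic in the length of the program. This lower bound allows any transition-dependent discount, including no discounting. The existence of a finite-state subjective reward is therefore undecidable, and its size can exceed every computable function of the size of the model. These results concern exact preservation of the designer's discounted values or strict comparisons. Section~\ref{sec:challenges} discusses approximation and the treatment of ties.

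\section{Two Kinds of Goals}

We first say what the designer wants, and then what it means for the agent to compute a reward for it.

\subsection{Objective Goals as Hidden Rewards}

Let $\Scal$, $\Acal$ and $\Ocal$ be finite sets of hidden states, actions and observations. The pair $(o_1,s_1)$ is drawn from an initial distribution. At step $i$ the agent sees $o_i$ and takes an action $a_i$, and the environment draws $(o_{i+1},s_{i+1})$ from a kernel $e(\cdot\mid s_i,a_i)$. A \emph{history} is a sequence $h=(o_1,a_1,\dots,o_k,a_k,o_{k+1})$, and $|h|=k$ counts its actions. A \emph{policy} maps histories to distributions over actions. As in \citet{bowling2023}, rewards are not part of the history.

\begin{definition}[Objective Goal]
An objective goal consists of an environment as above, a reward $r:\Scal\times\Acal\to\R$ and a discount $\gamma\in(0,1)$. The designer values a policy $\pi$ at
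\[
J(\pi)=\E^\pi\Big[\sum_{i\ge1}\gamma^{i-1}r(s_i,a_i)\Big].
\]
\end{definition}

This is the POMDP case of the objective goals of \citeauthor{bowling2023}, with a constant discount. The designer observes states and actions, and its preference over distributions of these sequences satisfies all five of their axioms.

\subsection{Subjective Rewards with Memory}

\begin{definition}[Subjective Reward]
A subjective reward with $N$ states consists of a set $\Mcal$ of size $N$, an initial state $m_1\in\Mcal$, and three functions on $\Mcal\times\Ocal\times\Acal$: an update $\delta$ with values in $\Mcal$, a reward $\rho$ with values in $\R$, and a discount $\kappa$ with values in $[0,1]$. With $m_{i+1}=\delta(m_i,o_i,a_i)$, the $n$-step value of a policy is
\[
V^\pi_n=\E^\pi\Big[\sum_{i=1}^n\Big(\prod_{j<i}\kappa(m_j,o_j,a_j)\Big)\rho(m_i,o_i,a_i)\Big].
\]
\end{definition}

For $N=1$ this is the subjective reward of the Markov Reward Theorem. For larger $N$ it is a reward machine \citep{toroicarte2018} that also chooses its discount. The values $V_n^\pi$ need not converge, so we compare policies as in Assumption~3 of \citeauthor{bowling2023}. We write $\pi_1\succsim\pi_2$ if $V^{\pi_1}_n\ge V^{\pi_2}_n$ for all large $n$. We write $\pi_1\succ\pi_2$ if $\pi_1\succsim\pi_2$ holds and $\pi_2\succsim\pi_1$ does not.

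\begin{definition}[Matching and Respecting]
A subjective reward \emph{matches} an objective goal if $\kappa\equiv\gamma$ and $\lim_n V^\pi_n=J(\pi)$ for every policy $\pi$. It \emph{respects} the goal if $J(\pi_1)>J(\pi_2)$ implies $\pi_1\succ\pi_2$.
\end{definition}

Matching implies respecting. Respecting asks much less: it places no condition on the scale or convergence of the values, or on policies that the designer values equally. We prove existence for the strong notion and lower bounds for the weak one.

\section{A New Obstruction: Debt}

One might expect that a subjective reward must track the posterior mean of the designer's reward. It need not, because it can pay late.

\begin{example}
A hidden sign $s\in\{\pm1\}$ is drawn uniformly, once. Each observation equals $s$ with probability $3/4$, independently. The designer pays $\xi s$ whenever the agent guesses $\xi\in\{\pm1\}$. The posterior mean of this reward takes infinitely many values. Yet the next observation $o'$ has mean $s/2$. So a machine that remembers $\xi$ and pays $2\xi o'/\gamma$ one step later matches the goal.
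\end{example}

In general, the next observation reveals only part of the hidden state, so only part of what is owed can be paid at once. The rest is a \emph{debt} $x$, whose worth $\Phi(x,s)$ depends on the hidden state. If $\rho'$ is the next payment and $x'$ is the next debt, the accounts balance when
\begin{equation}\label{eq:balance}
\gamma\,\E\big[\rho'+\Phi(x',s')\mid s,a\big]=\Phi(x,s)+r(s,a)\qquad\text{for all }s.
\end{equation}
This is the identity behind potential-based shaping \citep{ng1999}, with a potential that the agent cannot evaluate.

Now suppose that an action turns the debt $x$ into $Mx$, for some matrix $M$. Equation~\eqref{eq:balance} only constrains an expectation. If the observation contains a fair die, the machine can use it to replace $Mx$ by several debts whose average is $Mx$. It can then get by with a finite set of debts, but only if the convex hull of that set is mapped into itself by $M$. This suggests that finite memory depends on whether a family of matrices has an invariant polytope, and our main result makes that precise for a family that simulates programs.

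A \emph{two-counter program} is a finite list of instructions that act on two nonnegative counters. An instruction may increment a counter and jump. It may test a counter, decrement it if positive, and jump according to the outcome. Or it may halt. It is undecidable whether such a program halts when started at its first instruction with both counters zero \citep{minsky1967}.

\begin{theorem}[Internalization Theorem]\label{thm:main}
Fix a rational $\gamma\in(0,1)$. From a two-counter program with $p$ instructions one can compute an objective goal with discount $\gamma$ and the following properties. It has $24$ hidden states, $O(p)$ actions, $O(p^2)$ observations and rewards in $\{-1,0,1\}$. Its transition probabilities are rational and within a factor of two of uniform. Moreover,
\begin{enumerate}
\item if the program halts, then a subjective reward with finitely many states matches the goal;
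\item if the program runs for at least $T$ steps, then every subjective reward that respects the goal has at least $T^{1/7}/|\Ocal|$ states.
\end{enumerate}
\end{theorem}

In other words, the memory that the agent needs grows with the running time of the program, while the size of the model depends only on its text. The proofs are in the Appendix.

\begin{corollary}\label{cor:main}
Fix a rational $\gamma\in(0,1)$, and consider objective goals with discount $\gamma$, rational data and $24$ hidden states.
\begin{enumerate}
\item It is undecidable whether some finite-state subjective reward matches the goal. It is also undecidable whether one respects it.
\item Among the goals that can be matched, the least number of states of a respecting subjective reward is not bounded by any computable function of the description length of the goal.
\end{enumerate}
\end{corollary}

\citeauthor{bowling2023} suggest that their fifth axiom should extend to rewards computed by finite state machines. The corollary limits what such an extension can deliver. Whatever condition tells us when a designer's goal can be matched or respected with finite memory, no algorithm can check it from the model.

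\section{The Construction}

We turn a program into $6\times6$ matrices, and then build an environment in which these matrices govern the debt.

\subsection{From Programs to Matrices}

We first encode the program as the iteration of a piecewise affine map, in the manner of \citet{minsky1967} and \citet{conway1972}. Number the instructions $1,\dots,p$, and put $B=p+1$ and $P=6B$. If after $t$ steps the program is at instruction $\iota$ with counters $\nu_1,\nu_2$, its \emph{code} is
\[
c_{t+1}=B\,2^{\nu_1}3^{\nu_2}5^t+\iota .
\]
Put $c_0=0$. The power of $5$ makes all codes distinct. Write $c_t=Pk_t+i_t$ with $0\le i_t<P$.

A residue $i=Bu+\iota$, with $0\le u<6$ and $1\le\iota\le p$, determines the instruction and tells us which counters are positive. If $\iota$ is not a halting instruction, then $i$ determines the next instruction $\iota'$ and the factor $\lambda\in\{10,15,\frac52,\frac53,5\}$ by which $2^{\nu_1}3^{\nu_2}5^t$ is multiplied. Set $\alpha_i=\lambda P$ and $\beta_i=\lambda Bu+\iota'$. These are integers, because $\lambda=\frac52$ occurs only when $2\mid u$, and $\lambda=\frac53$ only when $3\mid u$. Let $I$ consist of these residues together with $0$, and set $\alpha_0=1$ and $\beta_0=B+1$. Then
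\begin{equation}\label{eq:collatz}
c_{t+1}=\alpha_{i_t}k_t+\beta_{i_t}\quad\text{whenever }i_t\in I,\qquad 1\le\alpha_i,\beta_i\le15P,
\end{equation}
and the program halts exactly when some $i_t$ lies outside $I$.

A matrix cannot divide with remainder. We therefore let the agent guess the quotient, and record a penalty for a wrong guess. Put $\varphi(d,k)=(1,d,d^2,k,k^2)$. For $i\in I$, define linear maps $U_\g,U_i:\R^5\to\R^5$ and $E_i:\R^5\to\R$ by
\[
U_\g\varphi(d,k)=\varphi(d-P,k+1),\qquad
U_i\varphi(d,k)=\varphi(\alpha_ik+\beta_i,0),\qquad
E_i\varphi(d,k)=256(d-i)^2 .
\]
Each right side is an integer combination of $1,d,d^2,k,k^2$, so these maps are well defined and have integer entries. The letter $\g$ raises the guessed quotient by one. The letter $i$ claims that the remainder is $i$ and executes a step.

Let $D=1000P^2$ and $\Sigma=\{\g\}\cup I$. Write points of $\R^6$ as $x=(\psi,v)$ with $v\in\R^5$, and put $x^*=(1,\varphi(0,0))=(1,1,0,0,0,0)$. The matrices are
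\begin{equation}\label{eq:matrices}
M_\g(\psi,v)=\Big(\psi,\frac{U_\g v}{D}\Big),\qquad
M_i(\psi,v)=\Big(\psi-\frac{E_iv}{D},\frac{U_iv}{D}\Big),\qquad
M_\reset(\psi,v)=\psi\,x^*,\qquad M_\start=0 .
\end{equation}
Starting from $x^*$, the coordinate $\psi$ stays at $1$ for as long as every claim is correct. The next two lemmas relate the running time of the program to finite sets of debts.

\begin{lemma}[Long Runs Need Many Debts]\label{lem:many}
Let $Y\subset\R^6$ be a finite set that contains a nonzero point. Suppose that $M_\ell$ maps the convex hull of $Y$ into itself for every $\ell\in\Sigma\cup\{\reset\}$. If the program runs for at least $T$ steps, then $|Y|^7\ge T$.
\end{lemma}

\begin{lemma}[Halting Runs Need Finitely Many]\label{lem:finite}
If the program halts, there is a finite set $X\subset[-2,2]^6$ that contains $0$ and $x^*$ and has the following property. For all $x\in X$ and $\ell\in\Sigma\cup\{\reset\}$, the point $M_\ell x$ is the average of $D$ points of $X$, with repetitions allowed.
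\end{lemma}

It matters that $D$ is known in advance. The environment has to supply the die before we know whether the program halts.

\subsection{From Matrices to Goals}\label{sec:env}

The hidden states are the $24$ signed unit coordinate vectors of $\R^{12}=\R^6\times\R^6$. An observation is a triple $(j,\sigma,\omega)$. Here $j\in\{1,\dots,D\}$, and $(\sigma,\omega)$ is one of the $36$ signed unit coordinate vectors of $\R^6\times\R^{12}$. In particular, one of $\sigma$ and $\omega$ is zero. An action is a pair $a=(\ell,\xi)$ of a letter $\ell\in\Sigma\cup\{\reset,\start\}$ and a sign $\xi\in\{\pm1\}$.

Let $\eta=1/50$ and $\theta=\gamma\eta$. For $a=(\ell,\xi)$, define matrices with $6\times6$ blocks by
\[
G_a=\begin{pmatrix}\Id\\-\xi\theta M_\ell\end{pmatrix},\qquad
F_a=\begin{pmatrix}0&\Id\\ \xi\,\Id&-\xi\theta M_\ell\end{pmatrix},\qquad
H_a=\begin{pmatrix}\theta M_\ell&\xi\,\Id\end{pmatrix}.
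\]
Then $F_a$ is invertible, and
\begin{equation}\label{eq:HGF}
H_aG_a=0,\qquad H_aF_a=\begin{pmatrix}\Id&0\end{pmatrix}.
\end{equation}
The initial pair $(o_1,s_1)$ is uniform. For $o'=(j,\sigma,\omega)$, the kernel is
\begin{equation}\label{eq:kernel}
e(o',s'\mid s,a)=\frac{1+\eta\ip{s}{G_a\sigma}+12\eta\ip{s'}{F_a^\top s+\omega}}{24\,|\Ocal|}.
\end{equation}
The designer's reward is
\begin{equation}\label{eq:reward}
r(s,(\g,\xi))=\xi,\qquad r(s,(\start,\xi))=\xi\ip{s}{(0,x^*)},\qquad r(s,a)=0\ \text{ for all other }a.
\end{equation}

Each part has one job. The die $j$ lets the machine split a debt. The signal $\sigma$ lets it pay any debt in the range of $G_a$. The signal $\omega$ makes the agent's beliefs so varied that finite memory cannot confine them to a special subset. The sign $\xi$ stops the machine from hedging, since a position that helps under one sign hurts under the other. Finally, the reward for $\start$ creates the debt $x^*$, and the reward for $\g$ fixes the unit in which debts are measured.

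\section{History and Related Work}

\subsection{The Expressivity of Reward}

\citet{pitis2019}, \citet{shakerinava2022} and \citet{bowling2023} give axioms under which preferences are represented by rewards on the outcomes being ranked. \citet{abel2021} show that some orderings of policies have no Markov reward, and \citet{abel2022} study reward functions with finite memory as a remedy. Our goals already have a Markov reward. The difficulty comes from changing the observations on which it is defined.

\citet{baisero2021} characterize the POMDP rewards that are linear functions of a predictive state. Their condition is a test of linear dependence, and the predictive state is a real vector. \citet{toroicarte2021} observe that a reward machine can track the belief when only finitely many beliefs are reachable. Our environments always have infinitely many reachable beliefs, whether or not the program halts.

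The example of \citet[Proposition~1]{malegaonkar2026} consists of a hidden coin, noisy looks at it, and a guess that ends the episode. It shows that finite memory can fail to match a goal. Theorem~\ref{thm:main}, applied to any program that does not halt, rules out even a respecting reward with a freely chosen discount. Applied to programs that halt, it gives lower bounds for goals that finite memory \emph{can} match.

\subsection{Undecidability and Invariant Polytopes}

Many planning problems for POMDPs are undecidable \citep{madani2003}. Those problems ask whether some policy is good enough. Matching instead asks for an identity that holds for all policies, and for a given machine it reduces to linear algebra (Proposition~\ref{prop:re}).

Invariant polyhedra are a classical tool in positive realization theory \citep{benvenuti2004}. \citet{monniaux2019} proved that their existence is undecidable for programs with a nonlinear guard, by making an infinite run visit infinitely many points of a parabola. \citet{monniaux2026} removed the need for nonlinear guards. \citet{fijalkow2019} proved undecidability for unguarded programs and invariants that need not be convex. They use K\"onig's lemma and the fact that an early error outweighs a contracting remainder. Both the parabola and the early error appear in Lemmas~\ref{lem:many} and~\ref{lem:finite}. The counting step in Lemma~\ref{lem:many} is the usual argument that a matrix of squared distances has large nonnegative rank \citep{beasley2009}. We prove both lemmas in full, because we need convexity without guards and averages with a denominator fixed in advance.

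\section{Challenges to the Lower Bound}\label{sec:challenges}

We now consider how the theorem might be strengthened or avoided.

\textbf{Could the problem be harder still?} For matching, the reduction from halting is the best possible.

\begin{proposition}\label{prop:re}
Given an objective goal with rational data and an integer $N$, it is decidable whether a subjective reward with $N$ states matches the goal. Hence the existence of a finite-state matching reward is $\Sigma^0_1$-complete.
\end{proposition}

\textbf{Approximation.} The lower bound does not extend to a fixed tolerance on values. A machine can store the first $n$ steps, pay the posterior mean of the designer's reward during them, and pay nothing afterwards. Every policy's value is then correct to within $\gamma^n\max|r|/(1-\gamma)$. Like the Markov Reward Theorem, our result is about exact expression.

\textbf{Ties.} One can also rank the designer's policies by eventual comparison of their $n$-step values, as \citeauthor{bowling2023} do. This refines the ranking by $J$. A subjective reward that reproduces the refined ranking respects the goal, so part~2 of Theorem~\ref{thm:main} applies to it. The reward in part~1 pays late, however, and may break ties in $J$ differently. We do not claim undecidability when these ties must also be reproduced.

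\textbf{Special instances.} Our environments mix quickly and have a fixed number of hidden states, but their probabilities satisfy exact algebraic relations. We make no claim about typical models, about fixed action and observation sets, or about machines with private randomness.

\section{Conclusion}

A designer's Markov reward can always be replaced by a reward that the agent computes from its whole history. We have shown that the memory needed to do this exactly has no computable bound, even among the goals for which a finite amount suffices, and that those goals cannot be recognized by an algorithm. The Markov Reward Theorem for objective goals therefore cannot be improved into an effective procedure that returns a matching or respecting finite-state subjective reward when there is one and reports failure otherwise.

\begin{thebibliography}{99}

\bibitem[Abel et~al.(2021)]{abel2021}
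Abel, D., Dabney, W., Harutyunyan, A., Ho, M.~K., Littman, M.~L., Precup, D., and Singh, S. On the expressivity of Markov reward. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Abel et~al.(2022)]{abel2022}
Abel, D., Barreto, A., Bowling, M., Dabney, W., Hansen, S., Harutyunyan, A., Ho, M.~K., Kumar, R., Littman, M.~L., Precup, D., and Singh, S. Expressing non-Markov reward to a Markov agent. In \emph{Multidisciplinary Conference on Reinforcement Learning and Decision Making}, 2022.

\bibitem[Baisero and Amato(2021)]{baisero2021}
Baisero, A. and Amato, C. Reconciling rewards with predictive state representations. arXiv:2106.03926, 2021.

\bibitem[Beasley and Laffey(2009)]{beasley2009}
Beasley, L.~B. and Laffey, T.~J. Real rank versus nonnegative rank. \emph{Linear Algebra and its Applications}, 431, 2009.

\bibitem[Benvenuti and Farina(2004)]{benvenuti2004}
Benvenuti, L. and Farina, L. A tutorial on the positive realization problem. \emph{IEEE Transactions on Automatic Control}, 49(5), 2004.

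\bibitem[Bowling et~al.(2023)]{bowling2023}
Bowling, M., Martin, J.~D., Abel, D., and Dabney, W. Settling the reward hypothesis. In \emph{International Conference on Machine Learning}, 2023. arXiv:2212.10420.

\bibitem[Conway(1972)]{conway1972}
Conway, J.~H. Unpredictable iterations. In \emph{Proceedings of the Number Theory Conference}, Boulder, 1972.

\bibitem[Fijalkow et~al.(2019)]{fijalkow2019}
Fijalkow, N., Lefaucheux, E., Ohlmann, P., Ouaknine, J., Pouly, A., and Worrell, J. On the Monniaux problem in abstract interpretation. arXiv:1907.08257, 2019.

\bibitem[Kuhn(1953)]{kuhn1953}
Kuhn, H.~W. Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}. Princeton University Press, 1953.

\bibitem[Madani et~al.(2003)]{madani2003}
Madani, O., Hanks, S., and Condon, A. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147, 2003.

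\bibitem[Malegaonkar et~al.(2026)]{malegaonkar2026}
Malegaonkar, J., Patil, R., and Christensen, H.~I. Reward structure shapes the interaction between episodic exploration and neural memory in reinforcement learning. arXiv:2608.05111, 2026.

\bibitem[Minsky(1967)]{minsky1967}
Minsky, M.~L. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[Monniaux(2019)]{monniaux2019}
Monniaux, D. On the decidability of the existence of polyhedral invariants in transition systems. \emph{Acta Informatica}, 56, 2019. arXiv:1709.04382.

\bibitem[Monniaux(2026)]{monniaux2026}
Monniaux, D. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

\bibitem[Ng et~al.(1999)]{ng1999}
Ng, A.~Y., Harada, D., and Russell, S. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{International Conference on Machine Learning}, 1999.

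\bibitem[Pitis(2019)]{pitis2019}
Pitis, S. Rethinking the discount factor in reinforcement learning: A decision theoretic approach. In \emph{AAAI Conference on Artificial Intelligence}, 2019.

\bibitem[Shakerinava and Ravanbakhsh(2022)]{shakerinava2022}
Shakerinava, M. and Ravanbakhsh, S. Utility theory for sequential decision making. In \emph{International Conference on Machine Learning}, 2022.

\bibitem[Sutton(2004)]{sutton2004}
Sutton, R.~S. The reward hypothesis. Web page, incompleteideas.net, 2004.

\bibitem[Toro~Icarte et~al.(2018)]{toroicarte2018}
Toro~Icarte, R., Klassen, T.~Q., Valenzano, R., and McIlraith, S.~A. Using reward machines for high-level task specification and decomposition in reinforcement learning. In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Toro~Icarte et~al.(2021)]{toroicarte2021}
Toro~Icarte, R., et al. Learning reward machines: A study in partially observable reinforcement learning. arXiv:2112.09477, 2021.

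\end{thebibliography}

\appendix

\section{Proof of Main Theorem}\label{app:main}

Throughout, $\avg$ denotes a uniform average over a finite set.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the goal of Section~\ref{sec:env}. It has at most $2(6p+4)$ actions and $36D=O(p^2)$ observations. By \eqref{eq:contract} below and the definitions of $M_\reset$ and $M_\start$, all entries of the matrices $M_\ell$ lie in $[-1,1]$. The same then holds for $F_a$ and $G_a$. So the numerator of \eqref{eq:kernel} differs from $1$ by at most $25\eta=\frac12$. The probabilities sum to one because $s'$ and $\sigma$ average to zero.

We will use one calculation repeatedly. Suppose $f_{o'}$ is an affine function on $\R^{12}$ for each observation $o'=(j,\sigma,\omega)$. Since $\avg_{s'}s's'^\top=\Id/12$,
\begin{equation}\label{eq:expect}
\E[f_{o'}(s')\mid s,a]=\avg_{o'}\Big[\big(1+\eta\ip{s}{G_a\sigma}\big)f_{o'}(0)+\eta\ip{F_a^\top s+\omega}{\nabla f_{o'}}\Big].
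\end{equation}
In particular, the left side is affine in $s$.

\medskip\noindent\textbf{Part 1.}
Suppose the program halts, and take $X$ from Lemma~\ref{lem:finite}. For each $x\in X$ and each letter $\ell$, choose points $\mathrm{next}(x,\ell,j)\in X$, for $1\le j\le D$, with
\[
\avg_j\,\mathrm{next}(x,\ell,j)=M_\ell x+\ind{\ell=\start}\,x^* .
\]
For $\ell=\start$ we take all of them equal to $x^*$. For $a=(\ell,\xi)$ and $o'=(j,\sigma,\omega)$, define
\[
\Phi(x,s)=\frac{\ip{s}{(x,0)}}{\theta},\qquad
\mathrm{pay}(x,a,o')=\frac1\gamma\Big(\frac{18\ip{\sigma}{x}}{\eta\theta}+\xi\,\ind{\ell=\g}\Big).
\]
The machine has an initial state and one state for each pair $(x,a)\in X\times\Acal$. Its discount is always $\gamma$. From the initial state it reads $(o_1,a_1)$, pays $0$ and moves to $(0,a_1)$. From $(x,a)$ it reads $(o',a')$, pays $\rho'=\mathrm{pay}(x,a,o')$ and moves to $(x',a')$, where $x'=\mathrm{next}(x,\ell,j)$.

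We check \eqref{eq:balance}. Since $\avg_{o'}\sigma\sigma^\top=\Id/18$, equation \eqref{eq:expect} gives
\[
\gamma\,\E[\rho'\mid s,a]=\frac{\ip{s}{G_ax}}{\theta}+\xi\,\ind{\ell=\g}
=\Phi(x,s)-\xi\ip{s}{(0,M_\ell x)}+\xi\,\ind{\ell=\g}.
\]
The point $x'$ depends on $o'$ only through $j$, and $\omega$ averages to zero for each $j$. So \eqref{eq:expect} also gives
\[
\gamma\,\E[\Phi(x',s')\mid s,a]=\ip{s}{F_a(\avg_j x',0)}
=\xi\ip{s}{(0,M_\ell x)}+\xi\,\ind{\ell=\start}\ip{s}{(0,x^*)}.
\]
The two right sides add up to $\Phi(x,s)+r(s,a)$, as required.

Now fix a policy. Multiply \eqref{eq:balance} at step $i$ by $\gamma^{i-1}$, take expectations, and sum over $i$. The terms in $\Phi$ telescope. They leave nothing, because $\Phi$ is bounded on $X\times\Scal$ and the first debt is $0$. Hence $\lim_nV^\pi_n=J(\pi)$.

\medskip\noindent\textbf{Part 2.}
Fix a subjective reward with $N$ states that respects the goal. A \emph{node} is a pair $q=(m,o)\in\Mcal\times\Ocal$. We write $\rho(q,a)$ and $\kappa(q,a)$ for its reward and discount, and $q[a,o']=(\delta(m,o,a),o')$ for its successors. For a history $h$, let $q_h$ be the current node, and let $\Gamma_h$ be the product of the $|h|$ discounts so far. Let $\mu_h\in\R^{12}$ be the conditional mean of the current hidden state given $h$, which does not depend on the policy.

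Call $q$ \emph{rich} if no nonzero polynomial vanishes on $\{\mu_h:q_h=q\}$. By Lemma~\ref{lem:rich} below, some node is rich, and every successor of a rich node is rich. We will attach a debt to each rich node and apply Lemma~\ref{lem:many}.

\smallskip\noindent\emph{Step 1: values of the uniform policy.}
Let $Q_n(q,a)(s)$ be the expected $n$-step subjective return from node $q$ and hidden state $s$, when the first action is $a$ and later actions are uniform. Set $Q_n=0$ for $n\le0$. Put $W_n(q)=\avg_aQ_n(q,a)$ and $\Delta_n(q,a)=Q_n(q,a)-W_n(q)$. For $n\ge1$,
\begin{equation}\label{eq:bellman}
Q_n(q,a)(s)=\rho(q,a)+\kappa(q,a)\,\E\big[W_{n-1}(q[a,o'])(s')\mid s,a\big].
\end{equation}
By \eqref{eq:expect} and induction, these functions are affine in $s$. We regard them, and also $r(\cdot,a)$, as affine functions on $\R^{12}$.

Write $Q(q,a;z)=\sum_nQ_n(q,a)z^n$, and define $W(q;z)$ and $\Delta(q,a;z)$ in the same way. Equation~\eqref{eq:bellman} is a finite affine recurrence with constant coefficients. So these are affine functions of $s$ whose coefficients are rational functions of $z$. Taking gradients in \eqref{eq:bellman} and using \eqref{eq:expect},
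\[
\nabla Q(q,a;z)=z\eta\,\kappa(q,a)\avg_{o'}\big[W(q[a,o'];z)(0)\,G_a\sigma+F_a\nabla W(q[a,o'];z)\big].
\]
Let $\nabla_1$ denote the first six coordinates of the gradient. Multiplying by $H_a$ and using \eqref{eq:HGF}, we obtain the identity of rational functions
\begin{equation}\label{eq:slope}
H_a\nabla Q(q,a;z)=z\eta\,\kappa(q,a)\avg_{o'}\nabla_1W(q[a,o'];z).
\end{equation}

\smallskip\noindent\emph{Step 2: the ordering determines the advantages.}
Let $\pi^{\mathrm u}$ be the uniform policy. Under it, every history $h$ has probability $\Pr(h)>0$. Let $\pi^{h,a}$ play $a$ after $h$ and be uniform elsewhere. The designer's reward has mean zero whenever the action is uniform, so
\[
\frac{J(\pi^{h,a})-J(\pi^{\mathrm u})}{\Pr(h)}=\gamma^{|h|}r(\mu_h,a),\qquad
\frac{V_n^{\pi^{h,a}}-V_n^{\pi^{\mathrm u}}}{\Pr(h)}=\Gamma_h\,\Delta_{n-|h|}(q_h,a)(\mu_h).
\]
Let $a^+=(\g,+1)$, and fix a history $h_0$ with $|h_0|=0$. For the pair $(h_0,a^+)$ the first quantity equals $1$. Denote the second by $f_n$. Since the reward respects the goal, $f_n\ge0$ for all large $n$, and $f_n>0$ infinitely often.

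Now fix any pair $(h,a)$, and denote its two quantities by $b$ and $\tilde f_n$. For $\lambda\in\R$, consider the formal combination
\[
\frac{\pi^{h,a}-\pi^{\mathrm u}}{\Pr(h)}-\lambda\,\frac{\pi^{h_0,a^+}-\pi^{\mathrm u}}{\Pr(h_0)} .
\]
Its coefficients sum to zero, so it is a positive multiple of the difference of two finite mixtures of policies. Each mixture induces the same law of states, observations and actions as a single policy. That policy averages the action probabilities of the components with their posterior weights \citep{kuhn1953}. Extended linearly, $J$ takes the value $b-\lambda$ on the combination, and $V_n$ takes the value $\tilde f_n-\lambda f_n$. Since the reward respects the goal, the latter is eventually nonnegative if $\lambda<b$, and eventually nonpositive if $\lambda>b$. Thus for every $\varepsilon>0$,
\begin{equation}\label{eq:sandwich}
|\tilde f_n-bf_n|\le\varepsilon f_n\qquad\text{for all large }n.
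\end{equation}

The series $f(z)=\sum_nf_nz^n$ is rational and is not a polynomial. It therefore has a radius of convergence $R\in(0,\infty)$ and a pole on the circle $|z|=R$. Its coefficients are eventually nonnegative, so $|f(z)|\le f(|z|)+O(1)$ for $|z|<R$. Hence $f(z)\to+\infty$ as $z\uparrow R$ along the reals. By \eqref{eq:sandwich}, the series $\sum_n\tilde f_nz^n$ converges for $|z|<R$, and its ratio to $f(z)$ tends to $b$ as $z\uparrow R$. Taking $a=a^+$, for which $b>0$, shows that $\Gamma_h>0$. With $\zeta_h=\Gamma_h(R/\gamma)^{|h|}$, we conclude that
\begin{equation}\label{eq:adv}
\zeta_h\lim_{z\uparrow R}\frac{\Delta(q_h,a;z)(\mu_h)}{f(z)}=r(\mu_h,a)\qquad\text{for all }h\text{ and }a.
\end{equation}

\smallskip\noindent\emph{Step 3: the discount cannot serve as memory.}
Let $q$ be rich. The points $\mu_h$ with $q_h=q$ affinely span $\R^{12}$. So by \eqref{eq:adv}, the affine function $\Delta(q,a;z)/f(z)$ converges as $z\uparrow R$. Call its limit $\bar\Delta(q,a)$. For these histories, \eqref{eq:adv} reads $\zeta_h\bar\Delta(q,a)(\mu_h)=r(\mu_h,a)$, and in particular $\zeta_h\bar\Delta(q,a^+)(\mu_h)=1$. Therefore
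\[
\bar\Delta(q,a)=r(\cdot,a)\,\bar\Delta(q,a^+)
\]
at all these points. Since $q$ is rich, this is an identity of polynomials. For $a=(\start,+1)$, the factor $r(\cdot,a)$ has degree one and the left side has degree at most one. So $\bar\Delta(q,a^+)$ is constant, and $\zeta_h$ takes a single value $\zeta_q>0$ on the histories with $q_h=q$. For every rich node $q$ we now have
\begin{equation}\label{eq:zeta}
\zeta_q\bar\Delta(q,a)=r(\cdot,a),\qquad \zeta_{q[a,o']}=\zeta_q\,\kappa(q,a)\,R/\gamma .
\end{equation}

\smallskip\noindent\emph{Step 4: the debts.}
For rich $q$ and real $z<R$ close to $R$, write
\[
\big(x_q(z),y_q(z)\big)=\zeta_q\nabla W(q;z)/f(z)\in\R^6\times\R^6 .
\]
Multiply \eqref{eq:slope} by $\zeta_q/f(z)$, substitute $Q=W+\Delta$, and use \eqref{eq:zeta}. For $a=(\ell,\xi)$ we have $H_a\nabla r(\cdot,a)=\ind{\ell=\start}\,x^*$. Hence, as $z\uparrow R$,
\[
\theta M_\ell x_q(z)+\xi y_q(z)+\ind{\ell=\start}\,x^*+o(1)=\frac{\theta z}{R}\avg_{o'}x_{q[a,o']}(z).
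\]
Averaging over $\xi$ removes $y_q$:
\begin{equation}\label{eq:debt}
\theta M_\ell x_q(z)+\ind{\ell=\start}\,x^*+o(1)=\frac{\theta z}{R}\avg_{\xi,o'}x_{q[(\ell,\xi),o']}(z).
\end{equation}

Let $C(z)$ be the maximum of $\|x_q(z)\|_1$ over rich nodes. Since $M_\start=0$ and $x^*\ne0$, equation \eqref{eq:debt} with $\ell=\start$ shows that $C(z)$ is bounded away from zero as $z\uparrow R$. Choose a sequence $z\uparrow R$ along which $x_q(z)/C(z)$ converges for every rich $q$, and call the limit $\bar x_q$. At least one of these limits has norm one. For $\ell\ne\start$, dividing \eqref{eq:debt} by $\theta C(z)$ and passing to the limit gives
\[
M_\ell\bar x_q=\avg_{\xi,o'}\bar x_{q[(\ell,\xi),o']}.
\]
So $Y=\{\bar x_q:q\text{ rich}\}$ satisfies the hypotheses of Lemma~\ref{lem:many}. Since $|Y|\le N|\Ocal|$, we obtain $(N|\Ocal|)^7\ge T$.
\end{proof}

\begin{lemma}[Rich Nodes]\label{lem:rich}
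For any finite-state subjective reward in the environment \eqref{eq:kernel}, some node is rich, and every successor of a rich node is rich.
\end{lemma}

\begin{proof}
The kernel is affine in $s$. So by Bayes' rule, action $a$ and observation $(j,\sigma,\omega)$ update the conditional mean by
\begin{equation}\label{eq:filter}
\mu\longmapsto\frac{\eta(F_a^\top\mu+\omega)}{1+\eta\ip{\mu}{G_a\sigma}} .
\end{equation}

Let $\mathcal Z$ be the smallest algebraic subset of $\R^{12}$ that contains every $\mu_h$, and fix an action $a$. When $\sigma=0$, the update is the affine bijection $L_\omega(\mu)=\eta(F_a^\top\mu+\omega)$. Thus $L_\omega\mathcal Z\subseteq\mathcal Z$. The descending chain of algebraic sets $L_\omega^n\mathcal Z$ stabilizes by Hilbert's basis theorem. Since $L_\omega$ is a bijection, it follows that $L_\omega\mathcal Z=\mathcal Z$. Hence $\mathcal Z$ is invariant under $L_\omega L_{-\omega}^{-1}$, which is translation by $2\eta\omega$. This holds for every signed unit coordinate vector $\omega$, and $\mathcal Z$ contains the initial mean $0$. So $\mathcal Z$ contains the lattice $2\eta\Z^{12}$, and therefore equals $\R^{12}$.

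If no node were rich, we could choose for each node a nonzero polynomial that vanishes on its means. The product of these would be a nonzero polynomial vanishing on every $\mu_h$, contrary to $\mathcal Z=\R^{12}$.

For the second claim, note that \eqref{eq:filter} acts on the vector $(1,\mu)$, up to a positive factor, by the matrix
\[
L=\begin{pmatrix}1&\eta(G_a\sigma)^\top\\ \eta\omega&\eta F_a^\top\end{pmatrix}.
\]
Either $\sigma=0$ or $\omega=0$, so $L$ is block triangular and invertible. Suppose a nonzero polynomial vanishes on the means of $q[a,o']$, and let $\hat f$ be its homogenization. Then $\hat f\circ L$ is nonzero and homogeneous. So $\mu\mapsto\hat f(L(1,\mu))$ is a nonzero polynomial, and it vanishes on the means of $q$.
\end{proof}

\section{Proofs for the Matrices}

For a word $w$, let $M_w$ apply the matrices of its letters from left to right. Let $\psi(x)$ denote the first coordinate of $x$. We begin with two calculations.

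First, expanding the definitions shows that the columns of $U_\g$ have $\ell_1$-norm at most $P^2+P+3$. The columns of $U_i$ with the row $E_i$ appended have $\ell_1$-norms
\[
1+\beta_i+\beta_i^2+256i^2,\qquad 512i,\qquad 256,\qquad \alpha_i+2\alpha_i\beta_i,\qquad \alpha_i^2 .
\]
By \eqref{eq:collatz}, all these numbers are at most $500P^2=D/2$. Hence, for $\ell\in\Sigma$ and $(\psi',v')=M_\ell(\psi,v)$,
\begin{equation}\label{eq:contract}
|\psi'-\psi|+\|v'\|_1\le\tfrac12\|v\|_1 .
\end{equation}

Second, for $i\in I$ and $k\ge0$, the word $\g^ki$ acts by
\begin{equation}\label{eq:block}
M_{\g^ki}\big(\psi,\varepsilon\varphi(c,0)\big)=\Big(\psi-256\,\varepsilon'(c-Pk-i)^2,\ \varepsilon'\varphi(\alpha_ik+\beta_i,0)\Big),\qquad \varepsilon'=\varepsilon D^{-k-1}.
\end{equation}
When $i_t\in I$, we write $w_t=\g^{k_t}i_t$ for the word that correctly executes one step from $c_t$.

\begin{proof}[Proof of Lemma~\ref{lem:many}]
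We first show that every $x\ne0$ has $\psi(M_wx)\ne0$ for some word $w$ over $\Sigma$. Suppose that $x=(\psi,v_1,\dots,v_5)$ has no such word. The empty word gives $\psi=0$. The words $\g^k0$ then give $v_3-2Pkv_2+P^2k^2v_1=0$ for all $k\ge0$, so $v_1=v_2=v_3=0$. It follows that
\[
M_0x=D^{-1}(0,0,v_4,v_5+2\beta_0v_4,0,0).
\]
The same argument applies to $M_0x$ and gives $v_4=v_5=0$. So $x=0$.

Let $\Kcal$ be the convex hull of $Y$. By what we just showed, $\psi$ is not identically zero on $\Kcal$. After multiplying $Y$ by a nonzero scalar, we may assume that $\max_\Kcal\psi=1$. Applying $M_\reset$ to a maximizer gives $x^*\in\Kcal$.

Since the program runs for at least $T$ steps, $i_t\in I$ for $0\le t<T$. By \eqref{eq:block}, applying $w_0,w_1,\dots$ to $x^*$ produces points
\[
x^{(t)}=\big(1,\varepsilon_t\varphi(c_t,0)\big)\in\Kcal,\qquad\varepsilon_t>0,\qquad 0\le t<T.
\]
The affine function $\lambda_t(x)=1-\psi(M_{w_t}x)$ is nonnegative on $\Kcal$. By \eqref{eq:block} again, $\lambda_t(x^{(t')})$ is a positive multiple of $(c_{t'}-c_t)^2$. So it vanishes exactly when $t=t'$.

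By Carath\'eodory's theorem, $x^{(t)}$ is a convex combination with positive weights of a set $Y_t\subseteq Y$ of at most seven points. Then $\lambda_t$ vanishes on $Y_t$. If $Y_t=Y_{t'}$, it follows that $\lambda_t(x^{(t')})=0$, and so $t=t'$. The $T$ sets $Y_t$ are therefore distinct. There are at most $|Y|^7$ nonempty subsets of $Y$ with at most seven points.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Call a set \emph{closed} if, for each of its points $x$ and each $\ell\in\Sigma$, the point $M_\ell x$ is the average of $D$ of its points. Unions, scalar multiples and Minkowski differences of closed sets are closed. We deal with $\reset$ in the last step.

\smallskip\noindent\emph{Step 1: lattice balls.}
For an integer $b\ge0$, let
\[
Z_b=\{(\psi,v)\in\Z^6:|\psi-b|+\|v\|_1\le b\}.
\]
We claim that $Z_b$ is closed. Let $x\in Z_b$ and $\ell\in\Sigma$. The matrix $M_\ell$ fixes the center $(b,0)$, and by \eqref{eq:contract} it does not increase $\ell_1$-norms. Also $DM_\ell$ has integer entries. So $D(M_\ell x-(b,0))$ is an integer vector of norm at most $Db$. Write it as a sum of at most $Db$ signed unit vectors, and divide these into $D$ groups of at most $b$ each. Adding $(b,0)$ to the sum of each group gives $D$ points of $Z_b$ with average $M_\ell x$.

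\smallskip\noindent\emph{Step 2: following the program.}
For a word $w$ over $\Sigma$ of length $n$, the point $M_wx^*$ has the form $(\psi,D^{-n}\varphi(d,k))$. As the word is extended, $\psi$ never increases, because $E_i\varphi(d,k)\ge0$. By \eqref{eq:contract}, $\psi-\|v\|_1$ never decreases, and $\|v\|_1\le2^{-n}$. In particular, all these points satisfy
\begin{equation}\label{eq:cone}
\|v\|_1\le\psi\le1 .
\end{equation}
Call a point \emph{safe} if $\|v\|_1\le\psi\le1-\|v\|_1$.

The program halts, so there is a last code $c_\tau$, with $i_\tau\notin I$. By \eqref{eq:block} and uniqueness of division with remainder, the words with $\psi(M_wx^*)=1$ are exactly the words $w_0\cdots w_{t-1}\g^k$ with $0\le t\le\tau$ and $k\ge0$. Let $K$ be a large integer, fixed in Step~3. Call $w_0\cdots w_{t-1}\g^K$ a \emph{waiting} word.

Grow the tree of words over $\Sigma$ from the empty word. Stop a branch when its word is waiting or its point is safe. Suppose some branch were infinite. If $\psi=1$ all along it, the branch is $w_0\cdots w_{t-1}\g\g\cdots$ for some $t$, and it passes through a waiting word. Otherwise $\psi$ drops below $1$ and never increases, while $\|v\|_1\to0$, so the branch reaches a safe point. Both cases contradict the stopping rule. By K\"onig's lemma, the tree is finite.

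\smallskip\noindent\emph{Step 3: guessing forever.}
The point of a waiting word is $(1,\varepsilon y_0)$, where $y_0=\varphi(c_t-PK,K)$ and $0<\varepsilon\le D^{-K}$. Put $y_{j+1}=(U_\g-\Id)y_j$. These are finite differences of quadratics, so
\[
y_2=(0,0,2P^2,0,2),\qquad y_3=0.
\]
Moreover, $2y_0/K^2\to y_2$ and $y_1/K\to y_2$ as $K\to\infty$. For every $i\in I$,
\[
E_iy_2=512P^2>450P^2\ge2\alpha_i^2=\|U_iy_2\|_1 .
\]
There are finitely many $t$ and $i$. So we can fix $K$ so large that, for all $t\le\tau$, $i\in I$ and $0\le j\le 3$,
\[
E_iy_j\ge\|U_iy_j\|_1\qquad\text{and}\qquad\varepsilon\|y_j\|_1\le1 .
\]
Then $(1,\varepsilon y_j)$ satisfies \eqref{eq:cone}. Its image under each $M_i$ is safe, by the first of these inequalities and \eqref{eq:contract}. For $j\le2$, its image under $M_\g$ is $(1,\varepsilon(y_j+y_{j+1})/D)$. This is the average of $(1,\varepsilon y_j)$, $(1,\varepsilon y_{j+1})$ and $D-2$ copies of the safe point $(1,0)$.

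Let $Y_0$ consist of the points of the tree, the points $(1,\varepsilon y_j)$ for all waiting words and $0\le j\le3$, and the images of the latter under the matrices $M_i$ with $i\in I$. This is a finite set of rational points satisfying \eqref{eq:cone}. If $x\in Y_0$ is not safe and $\ell\in\Sigma$, then $M_\ell x$ is an average of $D$ points of $Y_0$. For an internal point of the tree we take $D$ copies of its child, and the remaining points were just treated.

Choose an even integer $L>0$ with $LY_0\subset\Z^6$. If $x\in Y_0$ is safe, then $Lx\in Z_{L/2}$. Hence
\[
Y=LY_0\cup Z_{L/2}
\]
is finite and closed. It contains $Lx^*$, and its points are integer vectors with $\|v\|_1\le\psi\le L$.

\smallskip\noindent\emph{Step 4: resets.}
Let
\[
X'=\bigcup_{b=0}^{L/2}\pm\big(Z_b\cup(Y-Z_b)\big).
\]
This is a finite closed subset of $\Z^6$. On $Z_b$ we have $0\le\psi\le2b$ and $\|v\|_1\le b$. So on $X'$ we have $|\psi|\le L$ and $\|v\|_1\le2L$. Also $bx^*\in Z_b$ and $(L-b)x^*\in Y-Z_b$. Thus $X'$ contains $kx^*$ for every integer $k$ with $|k|\le L$, and so $M_\reset X'\subseteq X'$. The set $X=X'/L$ has all the required properties.
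\end{proof}

\section{Proofs on Decidability}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If the program halts, its goal is matched, and hence respected, by a finite-state subjective reward. If it does not halt, part~2 of Theorem~\ref{thm:main} holds for every $T$, so no finite-state subjective reward respects or matches the goal. This proves the first claim.

Suppose a computable bound as in the second claim existed, and let $N$ be its value on the goal built from a program. If the program halts, it does so within $(N|\Ocal|)^7$ steps. Running it for that long would decide halting.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:re}]
There are finitely many choices of $\delta$ and $m_1$ on $N$ states. Fix one, and treat the values of $\rho$ as unknowns. We use nodes as in Appendix~\ref{app:main}. Let $Q(q,a,s)$ be the $\gamma$-discounted value of the reward $\rho-r$ when the first action is $a$ and later actions are uniform. Let $W(q,s)=\avg_aQ(q,a,s)$. These quantities solve a nonsingular linear system, so they are affine in $\rho$ with computable rational coefficients. Telescoping gives, for every policy $\pi$,
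\[
\lim_nV_n^\pi-J(\pi)=\E[W(q_1,s_1)]+\sum_{i\ge1}\gamma^{i-1}\E^\pi\big[Q(q_i,a_i,s_i)-W(q_i,s_i)\big],
\]
where $q_i=(m_i,o_i)$.

Let $b_h(s)$ be the probability, under the uniform policy, that $h$ occurs and the current hidden state is $s$. Under any other policy, this probability is multiplied by a factor that does not depend on $s$. So the machine matches the goal if
\[
\E[W(q_1,s_1)]=0\qquad\text{and}\qquad\sum_sb_h(s)\big(Q(q_h,a,s)-W(q_h,s)\big)=0\quad\text{for all }h,a.
\]
These conditions are also necessary, as the policies $\pi^{\mathrm u}$ and $\pi^{h,a}$ show.

For each node $q$, it suffices to impose the second condition on a basis of the span of $\{b_h:q_h=q\}$. Extending a history by $(a,o')$ applies a fixed rational linear map to $b_h$. We can therefore compute these spans by starting from the histories with $|h|=0$ and applying the maps until no dimension increases. What remains is a finite system of rational linear equations in $\rho$, whose solvability is decidable.

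Trying $N=1,2,\dots$ shows that the existence of a matching reward is in $\Sigma^0_1$. Theorem~\ref{thm:main} gives a many-one reduction to it from the halting problem for two-counter programs, which is $\Sigma^0_1$-complete.
\end{proof}

\end{document}
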